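# Optimal nonlinear computation at the edge of chaos in driven random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driven recurrent network stores its input and also computes nonlinear functions of it. For the continuous-time random network with white-noise input, theory has so far described only the linear part, the memory capacity. We determine the information processing capacity of every polynomial degree in the stationary state of the large network. The results are rigorous and hold for all couplings, all input amplitudes and any number of readout neurons. For a sparse readout, the capacities form the size distribution of an explicit Galton–Watson tree, which is critical exactly at the transition to chaos. For every readout, the total capacity is complete up to the transition and incomplete beyond it. The capacity of large odd degree $n$ is maximal within $O(n^{-1/2})$ of the transition, where it is of order $n^{-3/2}$. Nonlinear memory decays as the inverse of the delay at the transition and exponentially everywhere else.

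---

Randomly coupled rate neurons become chaotic when their coupling is strong enough [1]. Such networks serve as reservoirs, from which a linear readout extracts functions of an input stream [2]. A long-standing hypothesis holds that they compute best at the edge of chaos [3]. For nonlinear tasks the evidence is largely numerical, and there are numerical counterexamples [4].

Analytical work has concentrated on the recall of past inputs [5–7]. Schuecker, Goedeke and Helias [6] treated the continuous-time network with white-noise input. They located its transition to chaos and computed its memory for a sparse readout. Their results give the transition no special role for linear memory: the network contribution peaks away from it, and the decay time of the memory stays finite there. They raise the question of nonlinear transformations and leave it open.

The standard measure for this question is the information processing capacity of Dambre et al. [8]. It sums the performance of the readout over an orthonormal basis of all polynomials of degree $n$ in the input history. Degree one is the memory capacity. Takasu and Aoyagi [9] extended the linear theory, in discrete time, to readouts of size $\sqrt N$, and obtained the higher degrees by simulation. To our knowledge the higher degrees have not been calculated for a strongly coupled random network.

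We here calculate all of them. Two replicas with partially correlated inputs reduce the problem to a particle that moves in the potential of Ref. [6] with a reduced initial velocity. Energy conservation then yields one probability generating function $\psi$. The memory capacity of Ref. [6] is $\psi(0)$, its self-consistency condition is $\psi(1)=1$, and its criterion for the onset of chaos is $\psi'(1)=1$. The same function determines the capacities of all degrees. It follows that the edge of chaos is the optimal working point both for computations of high degree and for nonlinear computations on the distant past.

## I. Network and stationary mean-field state

We consider $N$ units,

$$\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j)+\xi_i(t),\qquad \phi=\tanh .\tag{1}$$

The couplings $J_{ij}$, $i\ne j$, are independent centered Gaussians of variance $g^2/N$, and $J_{ii}=0$. The inputs are Gaussian white noises with $\langle\xi_i(t)\xi_j(s)\rangle=2\sigma^2\delta_{ij}\delta(t-s)$. Throughout, $g,\sigma>0$. Brackets average over the input at fixed $J$, and $\mathbb E$ averages over everything.

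To specify how the network is started, we allow a warm-up of finite length $L$ and write

$$x=\zeta+\mathcal KJ\phi(x),\qquad(\mathcal Ku)(t)=\int_0^te^{-(t-s)}\gamma(s)u(s)\,ds.\tag{2}$$

The drives $\zeta_i$ are independent copies of a continuous centered Gaussian process, independent of $J$. The gain $\gamma$ is continuous with values in $[0,1]$. For $t\ge L$ we require $\gamma=1$ and $(\partial_t+1)\zeta_i=\xi_i$, so that (1) holds. The case $L=0$ covers independent Gaussian initial values.

As $N\to\infty$, a unit converges to a centered Gaussian process $X$ (Appendix B). Its covariance is the unique solution of

$$\hat c(t,s)=\langle\zeta_1(t)\zeta_1(s)\rangle+g^2(\mathcal K\otimes\mathcal K)\,\mathbb E[\phi(X_t)\phi(X_s)].\tag{3}$$

We recall the stationary solution of Ref. [6]. For a standard Gaussian $Z$ and a variance $c_0$, let $b_k=\mathbb E\phi^{(k)}(\sqrt{c_0}Z)$ and

$$f(q)=\sum_{k\ \mathrm{odd}}\frac{b_k^2q^k}{k!},\qquad h(q)=\Big(q^2-2g^2\int_0^qf\Big)^{1/2}.\tag{4}$$

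Here $f(q)=\mathbb E[\phi(X)\phi(X')]$ for centered Gaussians with variance $c_0$ and covariance $q$, and $-h^2/2$ is the classical potential. The variance and the even autocorrelation function $c$ are fixed by

$$h(c_0)=\sigma^2,\qquad c(0)=c_0,\qquad\dot c=-h(c)\quad(t>0).\tag{5}$$

Appendix A shows that $c_0$ is unique, that $h$ is strictly concave on $[0,c_0]$, and that $a:=gb_1<1$.

We call a preparation *stationary* if

$$\hat c(T+t,T+s)\to c(t-s)\quad\text{as }T\to\infty,\text{ for all }t,s.\tag{6}$$

In Ref. [6] stationarity is an assumption. In Appendix A we construct, for every $g$ and $\sigma$, a warm-up with $\hat c(t,s)=c(t-s)$ exactly. The theorems below hold for this warm-up and for every other preparation that satisfies (6).

## II. Capacity of arbitrary degree

The readout sees the states $x_K=(x_1(T),\dots,x_K(T))$, where $K/N\to\alpha\in[0,1]$. We call $\alpha=0$ sparse. For a target $y$ with $\langle y^2\rangle=1$, the best linear readout explains the fraction

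$$m[y]=\langle x_Ky\rangle^{\mathsf T}\langle x_Kx_K^{\mathsf T}\rangle^{-1}\langle x_Ky\rangle .$$

The inverse exists for large $T$, because $x(T)$ is a nondegenerate Gaussian vector plus a bounded term.

Let $\Pi_{n,\tau}$ project onto the Hermite polynomials of total degree $n$ in the inputs of all units during $[T-\tau,T]$. For $\tau=\infty$ we use the entire drive $\zeta$. Summing $m[y]$ over an orthonormal basis of this space gives the capacity [8] per readout neuron,

$$M_n^{N,T}(\tau)=\frac1K\operatorname{Tr}\Big[\langle x_Kx_K^{\mathsf T}\rangle^{-1}\langle x_K\,\Pi_{n,\tau}x_K^{\mathsf T}\rangle\Big].\tag{7}$$

Even degrees vanish because $x$ is odd in $\zeta$. As in dynamic mean-field theory, we take the network size to infinity first:

$$M_n(\tau)=\lim_{T\to\infty}\lim_{N\to\infty}M_n^{N,T}(\tau),\qquad M_n=M_n(\infty).$$

**Theorem 1.** *These limits exist for all $g,\sigma,\alpha,n$ and $0<\tau\le\infty$. For all large $T$ the inner limit holds in probability and is nonrandom.*

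*(a) For a sparse readout,*

$$M_n=\frac1n\,[s^{n-1}]\,\psi(s)^n,\qquad\psi(s)=\frac{\sigma^2s}{h(c_0s)},\tag{8}$$

*where $[s^k]$ extracts a Taylor coefficient. The function $\psi$ is a probability generating function. Thus $M_n$ is the probability that a Galton–Watson tree with offspring law $\psi$ has exactly $n$ vertices.*

*(b) For $\alpha>0$, $M_n=\mathcal M[\mathsf C_n]$, with $\mathsf C_n$ and $\mathcal M$ given by (12) and (13) below.*

To derive (8), we drive two copies of the same network with inputs of correlation $\rho\in[0,1]$. Components of degree $n$ then have correlation $\rho^n$. Appendix D proves that the limiting cross-correlation $q_\rho$ of the copies generates the sparse capacities:

$$G(\rho):=\sum_nM_n\rho^n=q_\rho(0)/c_0 .$$

At $\rho=1$, $q_\rho$ denotes the limit from below. The appendix also proves that $0\le q_\rho\le c$ and

$$\ddot q_\rho=q_\rho-g^2f(q_\rho)-2\rho\sigma^2\delta(t).\tag{9}$$

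The potential does not depend on $\rho$, because each copy has the same marginal statistics. Only the initial velocity $\dot q_\rho(0+)=-\rho\sigma^2$ changes. Since $q_\rho$ decays to zero, energy conservation gives $\dot q_\rho=-h(q_\rho)$ for $t>0$. Hence $h(c_0G)=\rho\sigma^2$, that is,

$$G=\rho\,\psi(G).\tag{10}$$

Lagrange inversion yields (8). With $w_k=b_k^2c_0^k/k!$, equations (4) and (5) give

$$\psi(s)=\Big[1+\sum_{j\ge1}\beta_j(1-s^{2j})\Big]^{-1/2},\qquad\beta_j=\frac{g^2c_0\,w_{2j+1}}{(j+1)\sigma^4}.\tag{11}$$

So $\psi$ has nonnegative coefficients and $\psi(1)=1$, and (10) is the equation for the total progeny of a branching process [10]. The first capacity is

$$M_1=\psi(0)=\frac{\sigma^2}{c_0\sqrt{1-a^2}},$$

which proves the memory formula of Ref. [6].

For $\alpha>0$ the correlations between units contribute to the inverse in (7). Let $\mathsf j$ be a circular element of variance $g^2$, the large-$N$ limit of $J$, and let $\operatorname{tr}$ be the normalized trace [11]. Let $\mathsf p$ be a projection of trace $\alpha$ that is free from $\mathsf j$. Put $\mathsf A=-1+b_1\mathsf j$ and $\tilde f(q)=f(q)-b_1^2q$. With $R_n=[\rho^n]\tilde f(q_\rho)$, define

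$$\mathsf C_n=2\sigma^2\delta_{n1}\int_0^\infty e^{s\mathsf A}e^{s\mathsf A^*}ds+\int_0^\infty\!\!\int_0^\infty R_n(s-s')\,e^{s\mathsf A}\mathsf j\mathsf j^*e^{s'\mathsf A^*}ds\,ds'.\tag{12}$$

The full covariance $\mathsf C$ is $\mathsf C_1$ plus the same double integral with $\tilde f(c)$ in place of $R_n$. Finally,

$$\mathcal M[\mathsf B]=\alpha^{-1}\operatorname{tr}\big[(\mathsf{pCp})^{-1}\mathsf{pBp}\big],\tag{13}$$

with the inverse taken on the range of $\mathsf p$.

Since $\|\mathsf A\|\le1+2a<3$, we have $\mathsf C\ge\mathsf C_1\ge\sigma^2/3$. For $\mathsf B\ge0$ in the algebra of $\mathsf j$, freeness gives $\operatorname{tr}(\mathsf{pB})=\alpha\operatorname{tr}\mathsf B$. Therefore

$$\frac{\operatorname{tr}\mathsf B}{\|\mathsf C\|}\le\mathcal M[\mathsf B]\le\frac{3\operatorname{tr}\mathsf B}{\sigma^2}.\tag{14}$$

Moreover, $\operatorname{tr}\mathsf C=c_0$, and $\operatorname{tr}\mathsf C_n/c_0$ is the sparse capacity. The size of the readout thus changes the capacities only by factors that are bounded uniformly in the degree.

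## III. Effect of the transition to chaos on the capacity

The mean number of offspring is

$$\mu=\psi'(1)=\sum_jj\beta_j=1+\frac{c_0}{\sigma^4}\big(g^2f(c_0)-c_0\big).\tag{15}$$

The tree is therefore critical exactly when $g^2f(c_0)=c_0$. This is the condition for a vanishing maximum Lyapunov exponent derived in Ref. [6]. At fixed $\sigma$, the mean $\mu$ increases strictly from $0$ to $\infty$ with $g$ (Appendix E). The condition thus defines a unique coupling $g_c$.

**Theorem 2.** *Fix $\sigma>0$ and $\alpha\in[0,1]$, and let $n$ run through the odd integers.*

1. *The total capacity $\sum_nM_n$ equals $1$ for $g\le g_c$ and is smaller than $1$ for $g>g_c$.*
2. *At $g_c$, $M_n$ lies between two positive multiples of $n^{-3/2}$. At every other coupling it decays faster than any power of $n$.*
3. *There is a constant $C$ such that, for all large $n$,*

$$M_n(g)<\tfrac12M_n(g_c)\qquad\text{whenever }|g-g_c|>Cn^{-1/2}.$$

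*For a sparse readout, uniformly in $g>0$,*

$$n^{3/2}M_n(g)=\sqrt{\frac2{\pi v_c}}\,\exp\Big(-\frac{n(\mu(g)-1)^2}{2v_c}\Big)+o(1),\tag{16}$$

*where $v_c=2+2\sum_jj^2\beta_j(g_c)$.*

The proof is in Appendix E. The third statement is a precise form of the edge-of-chaos hypothesis: the optimal coupling converges to $g_c$ as the degree grows.

The first statement shows how chaos destroys capacity. At finite $N$ and $T$, completeness of the Hermite polynomials gives $\sum_nM_n^{N,T}(\infty)=1$. Above $g_c$, part of this sum escapes to infinite degree in the limit. For a sparse readout, the lost part equals the survival probability of the tree.

Equation (11) also limits the trade-off between memory and nonlinearity. For a sparse readout,

$$M_1=\Big(1+\sum_j\beta_j\Big)^{-1/2}\ge(1+\mu)^{-1/2}.$$

*With a sparse readout, a nonchaotic network devotes at most $1-1/\sqrt2\approx29\%$ of its capacity to nonlinear functions, however strong the input.*

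The bound is sharp. As $\sigma\to0$ along the transition line, $\psi(s)\to(2-s^2)^{-1/2}$ (Appendix E), so that

$$G(\rho)\to\frac{\sqrt{1+\rho}-\sqrt{1-\rho}}{\sqrt2}.$$

The limiting capacities are $M_1\approx0.707$, $M_3\approx0.088$ and $M_5\approx0.039$. The nonlinear share remains finite although the amplitude of the activity tends to zero.

## IV. Lifetime of nonlinear memory

The capacity carried by polynomials that involve an input older than $\tau$ is

$$\Delta(\tau)=\sum_n\big[M_n-M_n(\tau)\big].$$

Its linear term decays exponentially at every coupling, because $a<1$. The sum behaves differently.

**Theorem 3.** *Fix $\sigma>0$ and $\alpha\in[0,1]$. For $g\ne g_c$, $\Delta(\tau)$ decays exponentially. At $g_c$ it lies between two positive multiples of $1/\tau$ for large $\tau$. For a sparse readout at $g_c$,*

$$\lim_{\tau\to\infty}\tau\,\Delta(\tau)=\frac{2\int_0^\infty\dot c(t)^2\,dt}{\sigma^2c_0\,\big(g_c^2\,\mathbb E\phi'(\sqrt{c_0}Z)^2-1\big)}.\tag{17}$$

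The proof is in Appendix F. The driven transition thus has an infinite memory time, although neither the autocorrelation nor the linear memory shows it. The bracket in (17) is the excess over one of the squared spectral radius of the Jacobian's coupling part, as estimated in Ref. [6]. The gap between local instability and chaos found there therefore sets the amplitude of the tail.

## V. Discussion

We have obtained the complete information processing capacity of the driven random network. For a sparse readout, chaos corresponds to a supercritical branching process. The power laws in degree and delay are the familiar critical laws for the size and the height of a random tree.

Several ingredients come from earlier work. The potential, the transition criterion and the value of $M_1$ are due to Ref. [6]. Mean-field limits of the type in Appendix B are known [12]; we include a short proof that covers correlated replicas. Liang and Tran-Bach [13] connected Hermite expansions to branching processes for the kernels of deep feedforward networks. There the offspring law is read off from the activation function and a generation is a layer. Here the law (11) arises from energy conservation in continuous time.

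For extensive readouts we use the idea that a nonlinear network has the covariance of a linear network with independent residual noise. Shen and Hu [14] proposed it. Clark [15] derived it by a cavity method and reports a concurrent diagrammatic derivation by Wakhloo. Appendices C and D prove the version we need, which is resolved by degree and by time window.

The results have three limitations. First, we take $N\to\infty$ before $T\to\infty$ and do not exchange the limits. Second, we prove (6) for an explicit warm-up. We do not prove that independent initial values also relax to the stationary state, although the simulations of Ref. [6] support this. Third, the capacity sums over all tasks of a given degree. A particular task may have its optimum elsewhere, so there is no conflict with Ref. [4].

## References

1. H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
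2. W. Maass, T. Natschläger and H. Markram, Neural Comput. **14**, 2531 (2002); H. Jaeger and H. Haas, Science **304**, 78 (2004).
3. N. Bertschinger and T. Natschläger, Neural Comput. **16**, 1413 (2004); R. Legenstein and W. Maass, Neural Networks **20**, 323 (2007).
4. T. L. Carroll, Chaos **30**, 121109 (2020).
5. T. Toyoizumi and L. F. Abbott, Phys. Rev. E **84**, 051908 (2011).
6. J. Schuecker, S. Goedeke and M. Helias, Phys. Rev. X **8**, 041029 (2018); arXiv:1603.01880.
7. T. Haruna and K. Nakajima, Phys. Rev. E **100**, 062312 (2019).
8. J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar, Sci. Rep. **2**, 514 (2012).
9. S. Takasu and T. Aoyagi, arXiv:2504.19657.
10. M. Dwass, J. Appl. Probab. **6**, 682 (1969).
11. D. Voiculescu, Invent. Math. **104**, 201 (1991); G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Ch. 5.
12. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995); T. Cabana and J. Touboul, J. Stat. Phys. **153**, 211 (2013).
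13. T. Liang and H. Tran-Bach, J. Am. Stat. Assoc. **117**, 1324 (2022).
14. X. Shen and Y. Hu, *Covariance spectrum in nonlinear recurrent neural networks*, preprint (2025).
15. D. G. Clark, arXiv:2604.23489.
16. S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997).
17. U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).

## Appendix A: Stationary solution and warm-up

**Coefficients.** The Fourier transform of $\phi'$ is $\chi(p)=\pi p/\sinh(\pi p/2)$, which is positive and decreasing in $|p|$. For odd $k$,

$$|b_k|\,c_0^{k/2}=\frac1{2\pi}\int p^{k-1}e^{-p^2/2}\chi(p/\sqrt{c_0})\,dp .$$

Hence $w_k$ is positive and increases with $c_0$. Parseval's identity gives

$$\sum_kk(k-1)\cdots(k-m+1)\,w_k=c_0^m\,\mathbb E\phi^{(m)}(\sqrt{c_0}Z)^2<\infty,\tag{A1}$$

so $f$ is smooth on the closed interval $[0,c_0]$.

**Variance.** With $\Phi=\ln\cosh$ we have $\int_0^{c_0}f=\operatorname{Var}\Phi(\sqrt{c_0}Z)$. The condition $h(c_0)=\sigma^2$ therefore reads

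$$1=\sigma^4/c_0^2+2g^2\operatorname{Var}\big[\Phi(\sqrt{c_0}Z)/c_0\big].$$

The function in brackets is even in $Z$. Its derivative $\phi(\sqrt{c_0}Z)/\sqrt{c_0}$ is positive for $Z>0$ and decreases with $c_0$, so its variance decreases too. The right-hand side thus falls from $\infty$ to $0$ with negative derivative. It follows that $c_0$ is unique, is smooth and increasing in $g$, and tends to $\sigma^2$ as $g\to0$.

The ratio $h(q)/q$ decreases from $\sqrt{1-a^2}$ to $\sigma^2/c_0>0$. Hence $a<1$ and $c$ decays exponentially. Since $1-\sqrt{1-z}$ has positive Taylor coefficients,

$$h(q)=\sqrt{1-a^2}\,q-\sum_{j\ge1}h_jq^{2j+1},\qquad h_j>0 .$$

In particular $h''<0$ on $(0,c_0]$.

**Positive definiteness of $c$.** Consider the convex set of continuous, nonnegative, positive definite functions $u$ that are nonincreasing on $[0,\infty)$ and have $u(0)=c_0$. Map $u$ to

$$\frac{e^{-m|\cdot|}}{2m}*\big(2\sigma^2\delta+g^2f(u)\big),$$

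where $m>0$ is the unique number that makes the value at zero equal to $c_0$. The set is preserved, since powers and convolutions preserve positive definiteness and symmetric unimodality.

The bounds $\sigma^2/m\le c_0\le\sigma^2/m+g^2/m^2$ confine $m$ to a compact interval, so the image is uniformly Lipschitz. The map is continuous for locally uniform convergence. By the Schauder–Tychonoff theorem it has a fixed point, which solves

$$\ddot u=m^2u-g^2f(u)\quad(t>0),\qquad\dot u(0+)=-\sigma^2 .$$

The limit $u(\infty)$ is a zero of the right-hand side. If it were positive, the monotonicity of $f(q)/q$ would make $u$ concave on $(0,\infty)$ and eventually negative. So $u(\infty)=0$, and energy conservation gives $\sigma^4=m^2c_0^2-2g^2\int_0^{c_0}f$. Thus $m=1$ and $u=c$.

**Warm-up.** Define

$$\mathcal LF(t,s)=\int_0^\infty\!\!\int_0^\infty e^{-v-v'}F(t-v,s-v')\,dv\,dv' ,$$

so that $c=\mathcal L[2\sigma^2\delta+g^2f(c)]$. Let $\vartheta$ rise linearly from $0$ to $\pi/2$ on $[0,L]$ and be constant outside. Put $\gamma=\sin\vartheta$ and

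$$\Xi(t,s)=2\sigma^2\delta(t-s)+g^2\big(1-\gamma(t)\gamma(s)\big)f(c(t-s)).$$

We split

$$1-\gamma(t)\gamma(s)=\cos\vartheta(t)\cos\vartheta(s)+\big[1-\cos(\vartheta(t)-\vartheta(s))\big].$$

The first part contributes a positive definite kernel to $\Xi$. By Schur's test, the second contributes an operator of norm at most $\frac{\pi^2g^2}{8L^2}\int t^2f(c(t))\,dt$. Choose $L$ so that this is below $2\sigma^2$.

Then $\Xi$ is a covariance, and it equals $2\sigma^2\delta$ for $t,s\ge L$. Give the drive the covariance $\mathcal L\Xi$. Since $\mathcal L\Xi+g^2(\mathcal K\otimes\mathcal K)f(c)=c$, the function $c(t-s)$ solves (3).

## Appendix B: Mean-field limit for replicas

In Appendices B and C all times lie in a fixed interval $[0,T]$. The symbol $\Lambda$ denotes a bound of the form $Ce^{C\|J\|}$, with $C$ independent of $N$ and varying from line to line. Its moments are bounded uniformly in $N$. We consider finitely many replicas $x^\ell$ with the same $J$. Their drives are jointly Gaussian, and independent and identically distributed across units.

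Let $D=\operatorname{diag}\phi'(x)$, and let $U(t,s)$ be the propagator of $-1+\gamma JD$. Then $\|U\|\le\Lambda$. With $\partial_{ij}=\partial/\partial J_{ij}$, variation of constants gives

$$\partial_{ij}x(t)=\int_0^t\gamma(v)\,U(t,v)\mathbf e_i\,\phi(x_j(v))\,dv,\tag{B1}$$

$$\delta U(t,s)=\int_s^t\gamma(v)\,U(t,v)\big[\delta J\,D+J\operatorname{diag}(\phi''(x)\,\delta x)\big](v)\,U(v,s)\,dv.\tag{B2}$$

We represent the drives linearly by a standard Gaussian sequence. By Gronwall's inequality, $x(t)$ is a $\Lambda$-Lipschitz function of this sequence. By (B2), so is $U(t,s)$ in the Frobenius norm.

**Lemma 1.** *Units 1 and 2 of the replicas converge, in finite-dimensional distributions and with all moments, to two independent copies of a centered Gaussian family $(X^\ell)$. Its covariance is the unique solution of (3) with replica indices.*

*Proof.* Let $x^\circ$ be the network with units 1 and 2 removed and these coordinates set to zero. The removal changes the input of the other units by a vector of norm at most $2\|J\|$. Hence $d=\phi(x(t))-\phi(x^\circ(t))$ satisfies $|d|\le\Lambda$.

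By (B1), the Jacobian of $d$ with respect to the row $J_{1\cdot}$ is an integral of rank-one matrices of norm at most $\Lambda\sqrt N$. Its norm and its trace obey the same bound. Gaussian integration by parts gives

$$\mathbb E(J_{1\cdot}d)^2=\frac{g^2}N\sum_{j\ne1}\mathbb E\,\partial_{1j}\big(d_j\,J_{1\cdot}d\big)=O(N^{-1/2}).$$

So for $i=1,2$ the difference $x_i-\zeta_i-\mathcal KJ_{i\cdot}\phi(x^\circ)$ tends to zero in $L^2$. It is also bounded by $\Lambda$.

Given $x^\circ$, the two fields $J_{i\cdot}\phi(x^\circ)$ are Gaussian, and independent of each other and of $\zeta_1,\zeta_2$. Up to an error $\Lambda N^{-1/2}$, their covariance is $g^2$ times the overlap $N^{-1}\phi(x^\ell(t))\cdot\phi(x^{\ell'}(s))$. The Gaussian Poincaré inequality, applied to $J$ and the drives, shows that this overlap has variance $O(1/N)$.

Its mean is $\mathbb E\,\phi(x_1^\ell(t))\phi(x_1^{\ell'}(s))$. These means are equicontinuous, since the time derivative of $x_1-\zeta_1$ is bounded in $L^2$. Every subsequential limit therefore yields a solution of (3). By Price's theorem, $\mathbb E\phi(X)\phi(X')$ is Lipschitz in the covariance matrix of $(X,X')$. Gronwall's inequality then gives uniqueness. ∎

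Now apply the lemma to two sets of replicas with independent drives. Since $\phi$ is odd, zero cross-covariance between the sets solves (3). Hence, for any continuous function $Y$ of polynomial growth of finitely many values of units 1 and 2,

$$\langle Y\rangle\to\mathbb E\,Y(X)\quad\text{in }L^2.\tag{B3}$$

## Appendix C: Decorrelation of the nonlinear residuals

Let $\hat b_k(t)=\mathbb E\phi^{(k)}(X_t)$, and define

$$r_i(t)=\phi(x_i(t))-\hat b_1(t)x_i(t),\qquad r_i'(t)=\phi'(x_i(t))-\hat b_1(t).$$

Both have mean zero in the mean-field limit.

**Lemma 2.** *Take two replicas whose drives each have the law of $\zeta$, and let $F_{ij}=\langle r_i^1(t)r_j^2(s)\rangle$. If $\hat R$ is the mean-field value of $F_{11}$, then $\mathbb E\|F-\hat RI\|_{\mathrm F}^2=o(N)$.*

*Proof.* The diagonal is covered by (B3). By exchangeability it remains to show that $N\,\mathbb EF_{12}^2\to0$.

If $H$ is a centered, $\Lambda$-Lipschitz vector function of the drives, Gaussian concentration gives

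$$\langle|u\cdot H|^3\rangle\le\Lambda|u|^3,\qquad|\langle YH\rangle|^2\le\Lambda\langle Y^2\rangle\tag{C1}$$

for fixed vectors $u$ and scalar random variables $Y$. This applies to $r$ and $\phi(x)$, which are centered by the symmetry $\zeta\to-\zeta$.

*Step 1: the matrix $V=U(t,s)J$ has small entries.* Integration by parts in column $m$ of $J$ gives

$$\mathbb EV_{im}^4=\frac{g^2}N\sum_{j\ne m}\mathbb E\big[V_{im}^3\,\partial_{jm}U_{ij}+3V_{im}^2U_{ij}\,\partial_{jm}V_{im}\big].$$

By (B1) and (B2), the derivatives of $x$, $U$ and $V$ in any unit direction within this column are bounded by $\Lambda$. Hence $|\sum_jU_{ij}\partial_{jm}V_{im}|\le\Lambda$. By (B2), $\sum_j\partial_{jm}U_{ij}$ is the integral against $\gamma(v)\,dv$ of

$$\phi'(x_m)\sum_jU_{ij}(t,v)U_{mj}(v,s)+\sum_l[U(t,v)J]_{il}\,\phi''(x_l)\sum_j(\partial_{jm}x_l)\,U_{lj}(v,s).$$

Each sum over $j$ is at most $\Lambda$ by Cauchy–Schwarz, so the whole expression is at most $\Lambda\sqrt N$. Since $\sum_{i,m}(V_{im}^2+|V_{im}|^3)\le\Lambda N$, we obtain

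$$\mathbb E\sum_{i,m}V_{im}^4=O(\sqrt N).$$

*Step 2: the response decouples.* We claim that, if $Y$ has uniformly bounded moments and $\langle Y\rangle\to0$ in probability, then

$$\mathbb E\sum_k\langle YU_{ik}(t,s)\rangle^2\to0.\tag{C2}$$

Let a tilde denote an independent copy of the drives. The sum in (C2) equals $\langle Y\tilde Y\Gamma_i\rangle$, where $\Gamma_i=(U\tilde U^{\mathsf T})_{ii}$. By (B2), a variation of the first drive gives

$$\delta\Gamma_i=\int_s^t\gamma\sum_m[U(t,v)J]_{im}\,[U(v,s)\tilde U^{\mathsf T}]_{mi}\,\phi''(x_m)\,\delta x_m(v)\,dv .$$

The matrix acting on $\delta x(v)$ has squared Frobenius norm at most

$$\Lambda\sqrt N\Big(\sum_{i,m}[U(t,v)J]_{im}^4\Big)^{1/2}.$$

The same holds for the second drive. The Poincaré inequality in the drives and Step 1 give $\mathbb E\sum_i(\Gamma_i-\langle\Gamma_i\rangle)^2=O(N^{3/4})$. By exchangeability we may replace $\Gamma_i$ by $\langle\Gamma_i\rangle$. This leaves $\langle Y\rangle^2\langle\Gamma_i\rangle$, whose expectation tends to zero.

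*Step 3: Poincaré inequality in the couplings.* Reversing the signs of row 1, column 1 and the drives of unit 1 reverses $x_1$ and nothing else. So $F_{12}$ is odd in the row and column taken together, and

$$N\,\mathbb EF_{12}^2\le g^2\sum_k\mathbb E\big[(\partial_{k1}F_{12})^2+(\partial_{1k}F_{12})^2\big].$$

By (B1), $\partial_{lk}F_{12}$ is a sum of time integrals of

$$\big\langle r_1'^{\,1}r_2^2\,U^1_{1l}(t,v)\,\phi(x_k^1(v))\big\rangle\quad\text{and}\quad\big\langle r_1^1r_2'^{\,2}\,U^2_{2l}(s,v)\,\phi(x_k^2(v))\big\rangle.\tag{C3}$$

Superscripts here are replica indices. By dominated convergence it suffices to treat each fixed $v$.

For the column derivatives we set $k=1$ and sum the squares over $l$. The factors multiplying $U$ have vanishing averages by (B3), because unit 2 enters only through $r_2$ or $r_2'$. So (C2) applies to both terms.

For the row derivatives we set $l=1$ and sum the squares over $k$. The second term of (C3) vanishes in the limit by (C1), since exchangeability gives $\mathbb E|U_{21}|^2=O(1/N)$.

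In the first term let $H_i=r_i'^{\,1}U^1_{ii}$. This vector is $\Lambda$-Lipschitz, and $\langle H_1\rangle\to0$ by (C2). By (C1) we may therefore replace $H$ by $\bar H=H-\langle H\rangle$. Abbreviate $r=r^2(s)$ and $\phi=\phi(x^1(v))$. Hölder's inequality and (C1) give

$$\sum_{i,j,k}\langle\bar H_ir_j\phi_k\rangle^2=\big\langle(\bar H\cdot\tilde{\bar H})(r\cdot\tilde r)(\phi\cdot\tilde\phi)\big\rangle\le\Lambda N^{3/2}.$$

By exchangeability, the part with $(i,j)=(1,2)$ has expectation $O(N^{-1/2})$. ∎

## Appendix D: Replica calculation of the capacity

**Resolution by degree.** For $|\rho|<1$, choose two drives with the law of $\zeta$ and cross-covariance $\rho\hat S$ at each unit, where $\hat S(t,s)=\langle\zeta_1(t)\Pi_{1,\tau}\zeta_1(s)\rangle$. Mehler's formula [16] states that

$$\langle Y(\zeta^1)Y'(\zeta^2)\rangle=\sum_n\rho^n\langle Y\,\Pi_{n,\tau}Y'\rangle$$

for square-integrable $Y$ and $Y'$. The correlations in Lemmas 1 and 2 are therefore power series in $\rho$. Their coefficients are uniformly bounded, in the case of $F$ by (C1) and in the norm $(N^{-1}\mathbb E\|\cdot\|_{\mathrm F}^2)^{1/2}$.

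By Vitali's theorem the convergence holds coefficient by coefficient. Thus $\langle r(t)\Pi_{n,\tau}r(s)^{\mathsf T}\rangle-\hat R_n(t,s)I\to0$ in this norm, and $\mathbb E\langle x_1(t)\Pi_{n,\tau}x_1(s)\rangle\to\hat q_n(t,s)$. The limits satisfy

$$\hat q_n=\delta_{n1}\hat S+g^2(\mathcal K\otimes\mathcal K)\big[\hat b_1(t)\hat b_1(s)\hat q_n+\hat R_n\big],$$

$$\hat R_n=[\rho^n]\sum_{k\ge3}\frac{\hat b_k(t)\hat b_k(s)}{k!}\Big(\sum_{m\ge1}\hat q_m\rho^m\Big)^k.\tag{D1}$$

Also $|\hat q_n|\le\sup_t\hat c(t,t)$, which is finite by (6). For identical replicas, Lemma 2 gives the corresponding statement for $\langle r(t)r(s)^{\mathsf T}\rangle$.

**Covariance matrices.** Let $z$ solve the linear network $z=\zeta+\mathcal K\hat b_1Jz$. Then, exactly,

$$x(T)=z(T)+\int_0^T\gamma(s)\bar U(s)Jr(s)\,ds,\qquad\bar U(s)=\exp\Big(-(T-s)+J\int_s^T\gamma\hat b_1\Big).$$

Since $\hat R_1=0$, we have $\mathbb E|\Pi_{1,\infty}r(s)|^2=o(N)$. As $z$ is linear in the drive, the cross terms between $z$ and $r$ have expected trace norm $o(N)$. Up to errors of that size, $\langle x\Pi_{n,\tau}x^{\mathsf T}\rangle$ at time $T$ equals

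$$\hat C_n(J)=\langle z\,\Pi_{n,\tau}z^{\mathsf T}\rangle+\iint\gamma(s)\gamma(s')\hat R_n(s,s')\,\bar U(s)JJ^{\mathsf T}\bar U(s')^{\mathsf T}ds\,ds'.$$

Omitting the projection defines $\hat C(J)$, which approximates $\langle xx^{\mathsf T}\rangle$. Both are everywhere convergent power series in $J$ and $J^{\mathsf T}$.

**Long times.** Move the origin of time to $T-\tau$, or to $T$ if $\tau=\infty$. Then $\hat S\to S$ at all times up to the readout time, where

$$S=\mathcal L[2\sigma^2\delta]\quad(\tau=\infty),\qquad S=\mathcal L[2\sigma^2\delta\,\mathbf 1_{t\ge0}]\quad(\tau<\infty).$$

Since $a<1$, the recursion

$$q_n=\delta_{n1}S+\mathcal L[a^2q_n+g^2R_n],\qquad R_n=[\rho^n]\tilde f\Big(\sum_mq_m\rho^m\Big),$$

has unique bounded solutions.

We show by induction that $\hat q_n\to q_n$ pointwise. The term $\hat R_n$ is a polynomial in coefficients of lower degree, so it converges boundedly by (6). Let $\varepsilon_n=\sup_{t,s}\limsup_T|\hat q_n-q_n|$. Equation (D1) and Fatou's lemma give $\varepsilon_n\le a^2\varepsilon_n$, so $\varepsilon_n=0$.

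For $0\le\rho\le1$, iterate $q\mapsto\rho S+g^2\mathcal Lf(q)$ from zero. The iterates have nonnegative, increasing coefficients in $\rho$ and stay below $c$. The coefficients of their limit solve the recursion. Hence $q_\rho=\sum_nq_n\rho^n$ satisfies

$$q_\rho=\rho S+g^2\mathcal Lf(q_\rho),\qquad0\le q_\rho\le c.\tag{D2}$$

For $\tau=\infty$ it depends only on $t-s$, and (D2) gives (9).

The circular element has norm $2g$ and spectral radius $g$ [17]. Thus $\|e^{s\mathsf j}\|\le C_\eta e^{(g+\eta)s}$ for $s\ge0$ and every $\eta>0$. Since $g\hat b_1(t)\to a<1$, the propagator $\bar U(s)$ evaluated at $\mathsf j$ decays exponentially in $T-s$, uniformly in $T$.

In $z(T)=\bar U(L)z(L)+\int_L^T\bar U\xi\,ds$, the first term therefore becomes negligible. By dominated convergence, $\hat C(\mathsf j)\to\mathsf C$ and $\hat C_n(\mathsf j)\to\mathsf C_n(\tau)$ in norm. Here $\mathsf C_n(\infty)$ is (12). For finite $\tau$ the integrals end at $\tau$ and the kernel is $R_n(\tau-s,\tau-s')$.

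**The readout.** Filling the diagonal of $J$ with independent entries changes it by $o(1)$ in norm. A Gaussian matrix and a deterministic projection are asymptotically free: normalized traces of polynomials in them converge to the traces of the same polynomials in $\mathsf j$ and $\mathsf p$ [11]. In particular, the relations

$$0\le\mathsf C_n(\tau)\le\mathsf C_n,\qquad\sum_n\mathsf C_n\le\mathsf C,\qquad\operatorname{tr}\mathsf C=c_0$$

are inherited from finite $N$. Likewise, $\operatorname{tr}\mathsf C_n(\tau)$ is the equal-time value of $q_n$ at the readout time. For large $T$ we have $\hat C(\mathsf j)\ge\sigma^2/4$.

The trace norm of a matrix bounds the sum of the trace norms of disjoint diagonal blocks. By exchangeability, the errors above are therefore $o(K)$ on the readout block.

Now add $\varepsilon I$ to the matrix inverted in (7). Since $0\le\langle x_K\Pi_{n,\tau}x_K^{\mathsf T}\rangle\le\langle x_Kx_K^{\mathsf T}\rangle$, this changes (7) by at most

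$$K^{-1}\operatorname{Tr}\,\varepsilon\big(\langle x_Kx_K^{\mathsf T}\rangle+\varepsilon\big)^{-1}.\tag{D3}$$

At fixed $\varepsilon$, trace-norm errors $o(K)$ affect neither the regularized capacity nor (D3) in the limit.

For $\alpha>0$, both quantities converge by asymptotic freeness and polynomial approximation of the inverse. For $\alpha=0$, orthogonal invariance shows that the diagonal entries of $\hat C(J)$ and $\hat C_n(J)$ converge to their normalized traces. Their off-diagonal entries have mean square $O(1/N)$. The readout blocks are thus multiples of the identity, up to a squared Frobenius error $o(K)$.

In both cases the limit of (D3) is at most $4\varepsilon/\sigma^2$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives

$$M_n(\tau)=\operatorname{tr}\mathsf C_n(\tau)/c_0\quad(\alpha=0),\qquad M_n(\tau)=\mathcal M[\mathsf C_n(\tau)]\quad(\alpha>0).$$

Together with Section II, this proves Theorem 1. ∎

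## Appendix E: Capacity at large degree

By Appendix A, each $\beta_j/g^2$ is positive and increasing in $g$. So $\mu$ increases continuously from $0$ to $\infty$, and

$$|\mu-1|\ge|g^2/g_c^2-1|\ge|g-g_c|/g_c.\tag{E1}$$

The offspring law lives on the even integers and gives positive weight to $0$ and $2$. By (A1), all its moments are finite and continuous in $g\ge0$. Differentiating (11) gives the variance $2\mu^2+2\sum_jj^2\beta_j$.

Consider first the sparse readout. The tree is almost surely finite exactly when $\mu\le1$, which proves statement 1. Equation (8) reads

$$M_n=n^{-1}\,\mathbb P(\Sigma_n=n-1),$$

where $\Sigma_n$ is a sum of $n$ independent offspring numbers. For $\mu\ne1$, Markov's inequality with arbitrarily high moments gives decay faster than any power. This is uniform on bounded sets of couplings that stay away from $g_c$.

Near $g_c$, the third moments are bounded and the weights of $0$ and $2$ are bounded below. The local central limit theorem for a lattice of span two therefore holds uniformly and gives (16) there.

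For large $g$ we evaluate the generating function at $s=1/2$:

$$M_n\le\big(2\psi(\tfrac12)\big)^n\le\Big(\frac4{1+3\beta_1/4}\Big)^{n/2}.$$

Since $\beta_1/c_0$ increases with $g$, this gives $c_0M_n\le C2^{-n}$ for $n\ge3$ and $\beta_1\ge20$. Hence (16) holds uniformly in $g>0$. The same estimates show that, uniformly in $g$, $n^{3/2}c_0M_n$ is at most a constant times the exponential in (16), plus $o(1)$. With (E1), statements 2 and 3 follow.

For $\alpha>0$, statement 1 follows from (14) applied to $\mathsf C-\sum_{n\le m}\mathsf C_n$, with $m\to\infty$. Statements 2 and 3 follow from (14) applied to $\mathsf C_n$. The upper bound in (14) is uniform in $g$, and the lower bound is needed only at $g_c$. This proves Theorem 2. ∎

**Weak input.** Let $\sigma\to0$ with $\mu=1$. From $2\int_0^{c_0}f\le c_0f(c_0)\le c_0^2$ we get $g^2\ge1-\sigma^4/c_0^2$. The bound $\beta_1\le1$ then forces $c_0\to0$. In this limit $w_3\sim\frac23c_0^3$, while $\sum_{k\ge5}w_k=O(c_0^5)$ by (A1). Thus $\sum_{j\ge2}j\beta_j\to0$ and $\beta_1\to1$, so $\psi(s)\to(2-s^2)^{-1/2}$.

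## Appendix F: Capacity at long delays

By (14) it suffices to treat the sparse readout. Let $\bar c(t-s)$ and $Q(t,s)$ be the solutions (D2) at $\rho=1$ for the infinite and the finite window, respectively. Then

$$c_0\Delta(\tau)=\bar c(0)-Q(\tau,\tau).$$

On the quadrant $t,s\ge0$, the function $Q$ vanishes on the axes and solves

$$(\partial_t+1)(\partial_s+1)Q-g^2f(Q)=2\sigma^2\delta(t-s).\tag{F1}$$

We bound $Q$ by slowly shifted copies of $\bar c$.

**The limiting profile.** We have $\dot{\bar c}=-h(\bar c)$, and $\bar c(0)$ is the smallest root of $h=\sigma^2$. Put

$$\nu(t)=h'(\bar c(t))=\ddot{\bar c}/|\dot{\bar c}| .$$

By concavity of $h$, the function $\nu$ is increasing and $0\le\nu\le\sqrt{1-a^2}$. It is also Lipschitz. For $g\ne g_c$ the root is simple, so $\nu(0)>0$. At $g_c$ we have $\bar c=c$, $\nu(0)=0$ and

$$\nu'(0)=-h(c_0)h''(c_0)=g_c^2f'(c_0)-1>0,$$

where $f'(c_0)=\mathbb E\phi'(\sqrt{c_0}Z)^2$.

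Define

$$y_0(t)=\frac2{\dot{\bar c}(t)^2}\int_t^\infty\dot{\bar c}^{\,2} .$$

It is bounded, is at least $(1-a^2)^{-1/2}>1$, and solves $y_0'=2\nu y_0-2$. At $g_c$, put $A_0=y_0(0)/\nu'(0)$.

**Trial functions.** Let $y=\lambda y_0$ with $\lambda=1\pm\delta_0$, where $\delta_0>0$ is small enough that $\inf y>1$. Let $W(t)=\frac12\int_0^t(y-1)$. Let $\epsilon$ be a positive function with $\epsilon'=-\kappa(\epsilon)$, where $\kappa>0$ is chosen below. For $t\ge s\ge0$ set

$$B(t,s)=\bar c(\theta),\qquad\theta=t-s+\epsilon\big(s-W(t-s)\big),$$

and extend $B$ symmetrically. For $t>s$,

$$\theta_t=1+\kappa W',\qquad\theta_s=-1-\kappa(1+W'),\qquad\theta_{ts}=-\kappa\kappa'W'(1+W')-\kappa W''.$$

Using $\bar c-g^2f(\bar c)=\nu|\dot{\bar c}|$ and including the kink on the diagonal, we find

$$(\partial_t+1)(\partial_s+1)B-g^2f(B)=|\dot{\bar c}(\theta)|\,\kappa\,\Omega+\omega\,\delta(t-s),$$

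where

$$\Omega=1-\lambda-\big(\nu(\theta)-\nu(t-s)\big)y+\tfrac14(y^2-1)\big(\kappa'-\nu(\theta)\kappa\big),$$

$$\omega=\sigma^2\big(2+y(0)\kappa\big)\exp\Big(-\int_0^\epsilon\nu\Big).$$

Inverting the differential operator on the quadrant produces a positive Volterra kernel and the boundary term

$$e^{-s}B(t,0)+e^{-t}B(0,s)-e^{-t-s}B(0,0).$$

Since $f$ is increasing and Lipschitz on $[0,c_0]$, Gronwall's inequality compares $B$ with the solution of (F1). If $\Omega\le0$, $\omega\le2\sigma^2$ and the boundary term is nonpositive, then $B\le Q$. If all three inequalities are reversed, then $B\ge Q$.

**Lower bound on $Q$.** Take $\lambda=1+\delta_0$ and, for small $\eta>0$,

$$\kappa=\eta(\epsilon+\epsilon^2)\quad(g\ne g_c),\qquad\kappa=\eta\epsilon^2+\frac{\epsilon^2}{A+\epsilon^2/\eta^2}\quad(g=g_c),$$

with $A=(1+2\delta_0)A_0$. Choose the solution with $\epsilon(0+)=\infty$, and set $B=0$ where $s\le W(t-s)$. This junction is smooth, because $\bar c$ and its derivatives decay exponentially while the derivatives of $\epsilon$ grow only polynomially in $\epsilon$. The boundary term vanishes.

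We have $\kappa'\le\eta(2\epsilon+C)$ and $\nu(\theta)\kappa\ge\eta\,\nu(\epsilon)\epsilon^2$. Hence $\Omega\le-\delta_0+C\eta\le0$ for small $\eta$.

The condition $\omega\le2\sigma^2$ reads

$$y(0)\,\kappa(\epsilon)\le2\Big(\exp\int_0^\epsilon\nu-1\Big).\tag{F2}$$

For $g\ne g_c$, the right-hand side exceeds a positive multiple of $\epsilon+\epsilon^2$, so (F2) holds for small $\eta$.

At $g_c$, the right-hand side is $\nu'(0)\epsilon^2(1+o(1))$ as $\epsilon\to0$. Since $\kappa\le(\eta+1/A)\epsilon^2$, the choice of $A$ gives (F2) on an interval $(0,\epsilon_1]$ that is independent of small $\eta$. For $\epsilon\ge\epsilon_1$, the right-hand side exceeds a positive multiple of $\epsilon^2$, while $\kappa\le\eta\epsilon^2+\eta^2$. So (F2) holds there too.

Thus $Q(\tau,\tau)\ge\bar c(\epsilon(\tau))$. Since $|\dot{\bar c}|\le\sigma^2$, we get $c_0\Delta(\tau)\le\sigma^2\epsilon(\tau)$. For $g\ne g_c$ this bound decays exponentially. At $g_c$ we have $\tau\epsilon(\tau)\to(\eta+1/A)^{-1}$.

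**Upper bound on $Q$ at $g_c$.** Take $\lambda=1-\delta_0$, $A=(1-2\delta_0)A_0$ and

$$\kappa=\epsilon^2(1-\epsilon/\eta)/A,\qquad\epsilon(0)=\eta^2 .$$

The solution exists on the whole real line and stays in $(0,\eta)$. Hence $\Omega\ge\delta_0-C\eta\ge0$ for small $\eta$.

On the diagonal $\epsilon\le\eta^2$, so

$$y(0)\kappa\ge\frac{1-\delta_0}{1-2\delta_0}(1-\eta)\,\nu'(0)\epsilon^2 .$$

For small $\eta$, inequality (F2) is therefore reversed. Finally, $c(\theta)\ge c_0e^{-\theta}$ shows that the boundary term is at least $c_0e^{-t-s}(2e^{-\eta}-1)\ge0$.

Thus $Q(\tau,\tau)\le c(\epsilon(\tau))$ with $\tau\epsilon(\tau)\to A$. Letting $\eta\to0$ and then $\delta_0\to0$ in both bounds gives

$$\tau\,\Delta(\tau)\to\sigma^2A_0/c_0 ,$$

which is (17). This proves Theorem 3. ∎
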